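# Consensus and Optimality under Aperiodic Communication: The Critical Moments 2, 1, and 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized algorithms with multiple local updates are usually designed for a prescribed communication schedule. The algorithm MILE of Liu, Wang, and Wang, in particular, is analyzed as a periodic system and stabilized by a small weight parameter. We determine what remains of its guarantees when the gaps between communications are independent and identically distributed. Let $q_*$ be the order up to which the moments of the gradient-free consensus dynamics decay. We prove that small stepsizes guarantee almost sure consensus and optimality if $q_*>2$ for nonconvex objectives, if $q_*>1$ for convex objectives, and if $q_*>1/3$ for strongly convex objectives. All three thresholds are sharp: below each, one fixed problem makes every sufficiently small stepsize fail almost surely. For small weights, the thresholds correspond to the values $2$, $8/3$, and $24/7$ of the variance-to-mean ratio of the gaps, on every network. For $1/3<q_*<1$, we also find the exact power of the condition number that limits the stepsize. The results cover local exact diffusion and decentralized ProxSkip as well.

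## I. Introduction

Decentralized optimization lets a network of agents minimize an average of private objectives by exchanging messages with neighbors. Performing several local updates between exchanges saves communication, but it interferes with the mechanisms that correct for heterogeneous data. For example, exact diffusion [2] often diverges when most of its mixing steps are skipped [3, Remark 2].

Liu, Wang, and Wang [1] repaired this by weakening the mixing step with a weight $\xi<2/(\tau+3)$, where $\tau$ is the communication period. Their algorithm, MILE, achieves consensus and stationarity at rate $O(1/T)$ on nonconvex problems. Their proof lifts each period to one $2\times2$ matrix and computes its powers. They also point out that local updates can be read as intermittent communication. This suggests a question: *how much irregularity in the communication times can MILE tolerate, and can a smaller weight compensate for it?* Existing results do not answer it, for two reasons.

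- **Prescribed Schedules:** MILE, local exact diffusion (LED) [3], and its variance-reduced extension [6] use a fixed period. Decentralized ProxSkip [4], [5] uses geometric gaps and a correction gain matched to their mean.
- **Mean-Square Analysis:** The guarantees for random schedules rest on quadratic Lyapunov functions. They say nothing when the disagreement is almost surely stable but has a growing second moment.

The main **contributions** of this paper are as follows.

- **Three Sharp Thresholds:** Almost sure convergence is decided by one moment of the consensus dynamics. Its order is $2$, $1$, or $1/3$, according to the class of the global objective (Theorems 1 and 2).
- **Divergence despite Stable Consensus:** If $0<q_*<1/3$, the consensus dynamics is almost surely exponentially stable. Yet the algorithm diverges exponentially, for every small stepsize, on a scalar problem whose local objectives are all strongly convex.
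- **Sharp Stepsize Exponent:** If $1/3<q_*<1$, the largest safe stepsize at condition number $\kappa$ is $\kappa^{-(1-q_*)/(3q_*-1)+o(1)}/L$ (Theorem 3).
- **Explicit Criteria:** The nonconvex threshold has a closed form for every weight, and all three thresholds do in the small-weight limit (Theorem 4). If MILE communicates with probability $p$ at each iteration, the limiting critical probabilities are $1/3$, $3/11$, and $7/31$.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm of vectors, the Frobenius norm of state matrices, and the operator norm of transition matrices. We set $u^\pm=\max\{\pm u,0\}$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

Positive constants $c,C$ may change from line to line. They may depend on the network, the gains $\xi,\beta$, the law of the gaps, and fixed exponents. They do not depend on the stepsize, objective, dimension, or state. The same convention applies to the phrase "for small $\alpha$."

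### B. Problem Settings

A network of $N\ge2$ agents minimizes $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^n$.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f$ has a minimizer $x^*$.

**Assumption 2.** The mixing matrix $W$ is symmetric, satisfies $W\mathbf 1=\mathbf 1$, and has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$.

**Assumption 3.** The gaps $\tau_1,\tau_2,\dots$ are independent copies of a nonconstant positive integer random variable $\tau$, with $\mathbb Ee^{c\tau}<\infty$ for some $c>0$.

Put $t_k=\tau_1+\dots+\tau_k$, $m=\mathbb E\tau$, and $F=\operatorname{Var}(\tau)/m$. Rescaling the objectives and the stepsize, **we take $L=1$ throughout**.

The *nonconvex* class consists of all problems satisfying Assumption 1. The *convex* class also requires $f$ to be convex. The *strongly convex* class with condition number $\kappa$ requires $f$ to be $1/\kappa$-strongly convex. As in [1], the individual $f_i$ need not be convex.

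Let $\bar x(t)$ be the average of the local variables $x_i(t)$. We say that a run *succeeds* if
$$\sum_{t\ge0}\Big(\|\nabla f(\bar x(t))\|^2+\sum_{i=1}^N\|x_i(t)-\bar x(t)\|^2\Big)<\infty. \tag{1}$$
This is the pathwise form of the $O(1/T)$ guarantees in [1, Theorems 1 and 2].

## III. Algorithm Description

Let $X=[x_1,\dots,x_N]$, $G(X)=[\nabla f_1(x_1),\dots,\nabla f_N(x_N)]$, and $\mathcal L=\xi(I-W)$. The weight satisfies $0<\xi\le1$ and $\xi(1-\lambda_N)<1$. Let $\chi_t=1$ if $t+1\in\{t_1,t_2,\dots\}$, and $\chi_t=0$ otherwise.

Given a stepsize $\alpha>0$, a correction gain $\beta>0$, any $X(0)$, and $H(0)=0$, the agents run
$$\begin{aligned}
Z(t)&=X(t)-\alpha G(X(t))+H(t),\\
X(t+1)&=Z(t)(I-\chi_t\mathcal L),\\
H(t+1)&=H(t)+\beta\big(X(t+1)-Z(t)\big).
\end{aligned}\tag{2}$$
For $\beta=1$, eliminating $H$ gives the MILE recursion
$$X(t+1)=\big[2X(t)-X(t-1)-\alpha G(X(t))+\alpha G(X(t-1))\big](I-\chi_t\mathcal L).$$
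The choice $\beta=1/m$ gives LED when the gaps are constant, and decentralized ProxSkip when they are geometric.

## IV. Convergence Analysis

Section IV-A lifts (2) to a product of random matrices. Section IV-B bounds the disagreement in terms of the gradients, and Section IV-C closes the loop. We assume $\alpha\le1/2$.

### A. Matrix Form

Define
$$E=X\Pi,\qquad D=H-\alpha G(\bar x\mathbf 1^\top)\Pi,\qquad Y=(E,D),$$
and put $g=\|\nabla f(\bar x)\|$ and $\omega=\|Y\|+\alpha^2g$. Since $H(t)\mathbf 1=0$, averaging (2) gives
$$\bar x(t+1)=\bar x(t)-\alpha\big(\nabla f(\bar x(t))+\delta(t)\big),\qquad \|\delta(t)\|\le\|E(t)\|/\sqrt N. \tag{3}$$
With the right-hand sides evaluated at time $t$, we also have
$$\begin{aligned}
E(t+1)&=(E+D-\alpha R)(I-\chi_t\mathcal L),\\
D(t+1)&=D-\beta\chi_t(E+D-\alpha R)\mathcal L+U,
\end{aligned}\tag{4}$$
where
$$R=\big(G(X)-G(\bar x\mathbf 1^\top)\big)\Pi,\qquad U(t)=\alpha\big(G(\bar x(t)\mathbf 1^\top)-G(\bar x(t+1)\mathbf 1^\top)\big)\Pi.$$
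Smoothness yields $\|R\|\le\|E\|$ and $\|U\|\le\alpha^2(\sqrt Ng+\|E\|)$. Since $I-\mathcal L$ is invertible,
$$\|Y(t)\|\le C\big(\|E(t)\|+\|E(t+1)\|\big). \tag{5}$$

Let $v_2,\dots,v_N$ be orthonormal eigenvectors of $\mathcal L$, with eigenvalues $\epsilon_i=\xi(1-\lambda_i)\in(0,1)$, and put $y_i=(Ev_i,Dv_i)$. If $R=0$ and $U$ is constant, these modes decouple. Over a gap $\tau$, one coordinate $y=(e,d)$ of a mode with eigenvalue $\epsilon$ and constant input $w$ is mapped to
$$\mathcal T_\tau y=\big((1-\epsilon)z,\ d+\tau w-\beta\epsilon z\big),\qquad z=e+\tau d+\tfrac{\tau(\tau-1)}2w. \tag{6}$$
The linear part of this map is
$$A_\epsilon(\tau)=\begin{bmatrix}1-\epsilon&(1-\epsilon)\tau\\-\beta\epsilon&1-\beta\epsilon\tau\end{bmatrix},\qquad\det A_\epsilon(\tau)=1-\epsilon.$$
Let $P_k=A_\epsilon(\tau_k)\cdots A_\epsilon(\tau_1)$. By submultiplicativity, the moment Lyapunov exponent
$$\Lambda_\epsilon(q)=\lim_k\tfrac1k\log\mathbb E\|P_k\|^q=\inf_k\tfrac1k\log\mathbb E\|P_k\|^q$$
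exists. It is finite and convex on $[0,\infty)$, with $\Lambda_\epsilon(0)=0$. With $\sup\emptyset=0$, define the **critical moment** $q_*$ by
$$q_\epsilon=\sup\{q>0:\Lambda_\epsilon(q)<0\},\qquad q_*=\min_{2\le i\le N}q_{\epsilon_i}.$$
It does not depend on the objective or the stepsize. If $q_*>0$, the Borel–Cantelli lemma shows that all the products $P_k$ decay exponentially almost surely.

### B. Consensus Analysis

The first lemma shows that no initial state or constant input can avoid the growth of a moment.

**Lemma 1.** *Fix $\epsilon\in(0,1)$ and $q>0$.*

*(i) For all $k\ge3$, $y\in\mathbb R^2$, and $w\in\mathbb R$,*
$$\mathbb E\|\mathcal T_{\tau_k}\cdots\mathcal T_{\tau_1}y\|^q\ge c\,\mathbb E\|P_k\|^q\,(\|y\|^q+|w|^q).$$

*(ii) We have $\Lambda_\epsilon(q)<0$ if $q<q_\epsilon$, and $\Lambda_\epsilon(q)>0$ if $q>q_\epsilon$.*

*Proof.* (i) Fix $a\ne b$ in the support of $\tau$. We claim that for $(y,w)\ne0$, the images of $y$ under the eight words of length three in $\mathcal T_a,\mathcal T_b$ span $\mathbb R^2$.

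Suppose first that $w=0$. Then
$$\det[A_\epsilon(a)y,A_\epsilon(b)y]=(1-\epsilon)(a-b)d^2.$$
If $d=0$, one step makes the second coordinate $-\beta\epsilon e\neq0$. By invertibility, the words of any fixed length at least two therefore give a spanning set.

If $w\ne0$, then $\mathcal T_ay\ne\mathcal T_by$, because equal first coordinates in (6) force the second coordinates to differ by $(a-b)w$. This nonzero difference evolves linearly, and two more steps prove the claim.

By compactness, the sum of $\|Py'\|^q$ over the eight images $y'$ is at least $c\|P\|^q(\|y\|^q+|w|^q)$ for every $2\times2$ matrix $P$. For $w=0$, conditioning on the gaps after the third gives the desired bound with $\mathbb E\|P_{k-3}\|^q$ in place of $\mathbb E\|P_k\|^q$.

For general $w$, the later gaps act as an affine map $y'\mapsto Py'+u$, so we use differences. The pairwise differences of the eight images span $\mathbb R^2$. For $w\ne0$ this was just shown. For $w=0$ and $d\ne0$, the same argument applies, since $\mathcal T_ay\ne\mathcal T_by$. For $w=d=0$, the two possible states after two steps differ by a nonzero multiple of $(1-\epsilon,-\beta\epsilon)$. Its second coordinate is nonzero, so one more step suffices.

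Compactness now gives
$$\sum_{y'}\|Py'+u\|^q\ge c\sum_{y',y''}\|P(y'-y'')\|^q\ge c\|P\|^q(\|y\|^q+|w|^q),$$
uniformly in $P$ and $u$. Take expectations and use $\mathbb E\|P_k\|^q\le C\,\mathbb E\|P_{k-3}\|^q$.

(ii) By convexity, the statement can fail only if $\Lambda_\epsilon$ vanishes on some interval $[0,2s]$ with $0<s\le1$. Suppose it does. Iterating (i) with $w=0$ gives
$$\mathbb E\|P_{kl}y\|^q\ge(c\,\mathbb E\|P_k\|^q)^l\|y\|^q.$$
Hence $1\le\mathbb E\|P_k\|^q\le C$ for $q\in\{s,2s\}$.

The functions $h_k(y)=\mathbb E\|P_ky\|^s$ are therefore uniformly Hölder and lie between $c\|y\|^s$ and $C\|y\|^s$. A subsequence of their Cesàro means converges to a function $h$ with the same bounds and with $\mathbb Eh(A_\epsilon(\tau)y)=h(y)$.

For $y\ne0$, the martingale $h(P_ky)$ is bounded in $L^2$, so its limit is positive with positive probability. On that event the orbit stays in a compact annulus. Almost surely, the gaps contain arbitrarily long runs of $a$ and of $b$. By compactness, each of $A_\epsilon(a)$ and $A_\epsilon(b)$ then has a bounded nonzero two-sided orbit, and hence an eigenvalue of modulus one.

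Since the determinant lies in $(0,1)$, this eigenvalue is $\pm1$. The characteristic polynomial equals $\beta\epsilon\tau>0$ at $1$. At $-1$ it equals $4-2\epsilon-\beta\epsilon\tau$, which cannot vanish for both $\tau=a$ and $\tau=b$. This is a contradiction. ∎

Next we group the gaps into blocks of $r$, with endpoints $T_j=t_{rj}$. We state estimates for the first block $[0,S]$, where $S=t_r$, starting from any state with $H\mathbf 1=0$. They then hold for every block, conditionally on the past.

The symbol $\Gamma$ denotes any factor of the form $CS^Ce^{C\alpha S}$, where $C$ may depend on $r$. Products and fixed positive powers of such factors are bounded by factors of the same form. By Assumption 3, $\mathbb E\Gamma\le C$ for small $\alpha$.

**Lemma 2.** *We have $\omega(t+1)\le C\omega(t)$, and for $t\le S$,*
$$\omega(t)\le\Gamma\omega(0),\qquad\|\bar x(t)-\bar x(0)\|\le\alpha\Gamma\big(g(0)+\|Y(0)\|\big). \tag{7}$$
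*If $\hat Y$ solves (4) from $Y(0)$ with $R=0$ and a constant input $\hat U$, then*
$$\|Y(S)-\hat Y(S)\|\le\Gamma\Big(\alpha\omega(0)+\max_{t<S}\|U(t)-\hat U\|\Big). \tag{8}$$

*Proof.* See Appendix A. ∎

Let $0<q<q_*$ with $q\le2$. Choose $r$ so that the sum of $\mathbb E\|P_r\|^q$ over the modes is at most $1/8$. With $\hat U=0$, the right-hand side of (8) is at most $\Gamma(\alpha\|Y(0)\|+\alpha^2g(0))$. Thus, for small $\alpha$,
$$\mathbb E\|Y(S)\|^q\le\tfrac12\|Y(0)\|^q+C\alpha^{2q}g(0)^q.$$
Summing over blocks, and using (7) inside each block, gives
$$\mathbb E\sum_{t<T_J}\|Y(t)\|^q\le C\|Y(0)\|^q+C\alpha^{2q}\,\mathbb E\sum_{t<T_J}g(t)^q. \tag{9}$$
Both expectations are finite by (7).

### C. Optimality Analysis

To close the loop, we need the reverse bound with the same exponent $q$.

**Lemma 3.** *For small $\alpha$, every sequence $\delta(t)$ in the recursion (3) satisfies*
$$\sum_{t<T}g(t)^q\le B+\gamma\sum_{t<T}\|\delta(t)\|^q,$$
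*with $B<\infty$ independent of $T$ and $\delta$, in each of the following cases.*

1. *In the nonconvex class: $q=2$ and $\gamma=1$.*
2. *In the convex class: $1<q<2$, $\gamma=C$, and $B=C\|\bar x(0)-x^*\|^q/\alpha$.*
3. *In the strongly convex class: $0<q<1<s<2$, $\gamma=C(\kappa/\alpha)^{1-q/s}$, and $B=\gamma\alpha^{-q/s}\|\bar x(0)-x^*\|^q$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $q_c=2$, $1$, or $1/3$ for the nonconvex, convex, or strongly convex class, respectively. If $q_*>q_c$, there is $\alpha_0>0$ such that (2) succeeds almost surely for every $\alpha\le\alpha_0$, every problem in the class, and every $X(0)$. In the strongly convex case, $\alpha_0$ may depend on $\kappa$, and all $x_i(t)$ converge to $x^*$ at an exponential rate almost surely.*

*Proof.* See Appendix C. ∎

The exponent $1/3$ comes from the product of the gains in (9) and Lemma 3. For $q<1$, this product approaches $\alpha^{3q-1}\kappa^{1-q}$ as $s\downarrow1$. The next section shows that the same quantity causes divergence.

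## V. Divergence Analysis

### A. Growth of the Disagreement

Fix $q\in(q_*,2)$ different from all $q_{\epsilon_i}$. Let $v$ be one of the eigenvectors $v_i$ with $q_{\epsilon_i}=q_*$, and define
$$V(Y)=\sum_{i=2}^N\operatorname{sign}\big(\Lambda_{\epsilon_i}(q)\big)\,\|y_i\|^q.$$

**Lemma 4.** *Let $n=1$. Suppose that $f_i'(x)=f'(x)+[v]_ix/8$ for all $i$, on an interval containing every $\bar x(t)$. There are $r$ and $K\ge N$, independent of the objective, such that for small $\alpha$,*
$$\mathbb E\min\{V(Y(S)),K\omega(0)^q\}\ge V(Y(0))+c\,\omega(0)^q. \tag{10}$$

*Proof.* Here $U(t)=\frac{\alpha^2}8\big(f'(\bar x(t))+\delta(t)\big)v^\top$. Take $\hat U=wv^\top$ with $w=\alpha^2f'(\bar x(0))/8$. Only the mode $v$ is forced in $\hat Y$. Let $w_i\in\{0,w\}$ be the input of mode $i$.

By Lemma 1, for large $r$ the modes with positive sign satisfy
$$\mathbb E\|\hat y_i(S)\|^q\ge2\|y_i(0)\|^q+|w_i|^q.$$
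The other modes are unforced and satisfy $\mathbb E\|\hat y_i(S)\|^q\le\frac12\|y_i(0)\|^q$. Hence
$$\mathbb EV(\hat Y(S))\ge V(Y(0))+c\,\omega(0)^q.$$

By (7), $\|U(t)-\hat U\|\le\alpha\Gamma\omega(0)$. Then (7) and (8) give
$$|V(Y(S))-V(\hat Y(S))|\le\alpha^{\min\{q,1\}}\Gamma\omega(0)^q.$$
Finally, $V(Y(S))\le\Gamma\omega(0)^q$, so the truncation in (10) costs at most $\omega(0)^q\,\mathbb E\Gamma^2/K$. Take $K$ large and $\alpha$ small. ∎

### B. Sharpness of the Thresholds

**Theorem 2.** *In each case below, there are one problem and one initial state for which the conclusion holds almost surely, for every sufficiently small $\alpha>0$.*

1. *If $q_*<2$, the problem is in the nonconvex class and $\sup_t\|E(t)\|=\infty$.*
2. *If $q_*<1$, the problem is scalar and convex, and $\nabla f(\bar x(t))\not\to0$.*
3. *If $q_*<1/3$, the problem is scalar with $\kappa=4$, every $f_i$ is $1/8$-strongly convex, and $\bar x(t)\to\infty$ exponentially fast.*

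*Proof.* See Appendix D. ∎

Between the last two thresholds, the stepsize must shrink with the condition number. Let $\alpha_c(\kappa)$ be the supremum of the numbers $a$ such that every $\alpha\le a$ succeeds almost surely on the whole strongly convex class, from every $X(0)$.

**Theorem 3.** *If $1/3<q_*<1$, then*
$$\alpha_c(\kappa)=\kappa^{-\frac{1-q_*}{3q_*-1}+o(1)}\qquad(\kappa\to\infty).$$

*Proof.* See Appendix E. ∎

### C. The Role of the Weight Parameter

It remains to express $q_*$ through the statistics of the gaps.

**Theorem 4.** *(i) We have $q_*>2$ if and only if*
$$\beta F+\frac{\beta m\,\epsilon_N}{2-\epsilon_N}<2,\qquad\epsilon_N=\xi(1-\lambda_N). \tag{11}$$
*If the left-hand side exceeds $2$, then $q_*<2$.*

*(ii) For fixed $q>0$, $\beta$, and law of $\tau$, as $\epsilon\to0$,*
$$\Lambda_\epsilon(q)=\frac{q\epsilon}{16}\big((q+2)\beta F-8\big)+O(\epsilon^{3/2}). \tag{12}$$

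*Proof.* See Appendix F. ∎

Every $\epsilon_i$ is at most $2\xi$. Evaluating (12) at $q=q_c$ therefore gives the following alternative.

**Corollary 1.** *If $\beta F<8/(q_c+2)$, there is $\xi_0>0$ such that $q_*>q_c$ for all $\xi\le\xi_0$, on every network. If $\beta F>8/(q_c+2)$, there is $\epsilon_0>0$ such that $q_*<q_c$ whenever $\xi(1-\lambda_2)\le\epsilon_0$. Both constants depend only on $\beta$ and the law of $\tau$.*

In the second case, small weights fail on every network, and all weights fail on networks with a small spectral gap.

Table I lists the thresholds. Its last column concerns MILE with independent communication attempts of success probability $p$, for which $\beta F=(1-p)/p$.

**Table I. Sharp thresholds for almost sure convergence**

| Class | Any weight | Small weight | MILE, small weight |
|---|---|---|---|
| Nonconvex | $q_*>2$ | $\beta F<2$ | $p>1/3$ |
| Convex | $q_*>1$ | $\beta F<8/3$ | $p>3/11$ |
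| Strongly convex | $q_*>1/3$ | $\beta F<24/7$ | $p>7/31$ |

**Remark 1.** By (12), $q_*>0$ for small weights whenever $\beta F<4$. Thus for $1/5<p<7/31$, MILE with a small weight has almost surely stable consensus dynamics and still diverges as in Theorem 2(3).

**Remark 2.** Bounded jitter can cross a threshold. If $\tau$ is uniform on $\{m-J,\dots,m+J\}$, then $F=J(J+1)/(3m)$. For $m=10$, the period used in the experiments of [1], small weights preserve MILE's nonconvex guarantee for $1\le J\le7$ and lose it for $J\in\{8,9\}$.

**Remark 3.** The gain $\beta$ does compensate for irregularity. By (11), any $\beta\le2\,\mathbb E\tau/\mathbb E\tau^2$ gives $q_*>2$ for every network and every admissible weight.

## VI. Comparisons with Existing Works

### A. Guarantees with Local Updates

The closest guarantees are those for constant gaps [1], [3], [6] and for geometric gaps with $\beta=p$ [4], [5]. In the latter case, the left-hand side of (11) is $1-p+\epsilon_N/(2-\epsilon_N)<2$. Those results therefore lie inside the mean-square stable region, where the three classes behave alike. Theorems 1–3 cover all gap laws in Assumption 3 and extend beyond that region, with matching counterexamples.

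The cited works give explicit stepsizes and treat stochastic gradients, which we do not. DIGing [7] handles deterministic time-varying graphs under strong convexity, but uses a different recursion and two vectors per message.

### B. Products of Random Matrices

Stable random linear recursions are known to produce power-law bursts [8]. Derrida and Hilhorst [9] predicted that such bursts make a Lyapunov exponent grow like a fractional power of a weak coupling. This was proved for a family of positive $2\times2$ matrices in [10]. That mechanism is the idea behind our exponent $1/3$. Our system is nonlinear and its matrices have entries of both signs, so those results do not apply directly.

Theorem 4 adapts known calculations. Part (i) uses the classical mean-square loop gain for multiplicative noise; see [13]. Part (ii) uses Prüfer phase averaging near a band edge, as in [11]. The factor $q(q+2)$ is familiar from one-dimensional localization [12].

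## VII. Conclusion

We have determined how much random irregularity MILE and its relatives tolerate. The answer depends on the objective class through the moments $2$, $1$, and $1/3$. Reducing the mixing weight cannot compensate for excessive variance, whereas reducing the correction gain can.

We have not decided the equality cases $q_*=q_c$. The examples for Theorem 2(2) and Theorem 3 use nonconvex local objectives. If every $f_i$ must be convex, our results place the convex threshold between $1/3$ and $1$.

## Appendix A: Proof of Lemma 2

For $1\le\ell\le1/\alpha$, put
$$\nu=\|E\|+\ell\|D\|+\ell^2\alpha^2\sqrt Ng.$$
By (3), $\sqrt Ng(t+1)\le(1+\alpha)\sqrt Ng(t)+\alpha\|E(t)\|$. Together with (4), this gives $\nu(t+1)\le(1+3/\ell)\nu(t)$ at a local step and $\nu(t+1)\le C\ell\,\nu(t)$ at a communication step.

Taking $\ell=1$ proves the one-step bound. Taking $\ell=\min\{S,1/\alpha\}$ gives
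$$\omega(t)\le CS^{r+2}e^{3\alpha S}\omega(0).$$
The displacement $u(t)=\|\bar x(t)-\bar x(0)\|$ satisfies
$$u(t+1)\le(1+\alpha)u(t)+\alpha\big(g(0)+\|E(t)\|\big),$$
which completes the proof of (7).

Within a block, every transition operator of the unforced system has norm at most $CS^r$. Variation of constants and $\|R(t)\|\le\Gamma\omega(0)$ give (8). ∎

## Appendix B: Proof of Lemma 3

Normalize $f(x^*)=0$. Case 1 follows by summing
$$f(\bar x(t+1))\le f(\bar x(t))-\tfrac\alpha2g(t)^2+\tfrac\alpha2\|\delta(t)\|^2.$$

*Case 2.* For $\lambda>0$, consider the Pasch–Hausdorff envelope [14]
$$f_\lambda(x)=\min_y\{f(y)+\lambda\|x-y\|\}.$$
It is convex and $\lambda$-Lipschitz. It is also $1$-smooth, because its conjugate is the $1$-strongly convex conjugate of $f$ restricted to a ball.

Write $p_\lambda=\nabla f_\lambda(x)$ and $g=\|\nabla f(x)\|$. If $g\le\lambda$, then $y=x$ is a minimizer and $p_\lambda=\nabla f(x)$. Otherwise a minimizer $y\ne x$ satisfies
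$$p_\lambda=\nabla f(y)=\lambda\frac{x-y}{\|x-y\|},$$
and monotonicity of $\nabla f$ gives $\langle p_\lambda,\nabla f(x)\rangle\ge\lambda^2$. In both cases,
$$\|p_\lambda\|=\min\{g,\lambda\},\qquad\langle p_\lambda,\nabla f(x)\rangle\ge\min\{g,\lambda\}^2.$$
Smoothness and the Lipschitz property also give
$$f_\lambda(x+d)\le f_\lambda(x)+\langle p_\lambda,d\rangle+2\|d\|\min\{\|d\|,\lambda\}. \tag{13}$$

Put $\Psi(x)=\int_0^\infty f_\lambda(x)\lambda^{q-3}\,d\lambda$. Since $1<q<2$, there are finite positive constants $c_1,c_2$ with
$$\int_0^\infty\min\{u,\lambda\}^k\lambda^{q-3}\,d\lambda=c_ku^{q+k-2},\qquad k=1,2.$$
From $f_\lambda(x)\le\|x-x^*\|\min\{\|x-x^*\|,\lambda\}$ we get $0\le\Psi(x)\le C\|x-x^*\|^q$. Integrating (13) with $d=-\alpha(\nabla f(x)+\delta)$ yields
$$\Psi(x+d)-\Psi(x)\le-c\alpha g^q+C\alpha g^{q-1}\|\delta\|+C\alpha^q(g+\|\delta\|)^q.$$
By Young's inequality and $q>1$, the right-hand side is at most $-c\alpha g^q+C\alpha\|\delta\|^q$ for small $\alpha$. Summation proves Case 2.

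*Case 3.* We may set $\delta(t)=0$ for $t\ge T$. Divide time into windows $I_j$ of length $M=\lceil\kappa/\alpha\rceil$, and let $u_j$ be the distance to $x^*$ at the start of $I_j$. An exact gradient step contracts this distance by $1-\alpha/\kappa$, so
$$u_{j+1}\le e^{-1}u_j+\alpha\sum_{I_j}\|\delta\|.$$
Since $q<1$, it follows that
$$\sum_ju_j^q\le Cu_0^q+C\alpha^q\sum_t\|\delta(t)\|^q.$$
Hölder's inequality and Case 2 with exponent $s$ give
$$\sum_{I_j}g^q\le M^{1-q/s}\Big(\sum_{I_j}g^s\Big)^{q/s}\le CM^{1-q/s}\Big(\alpha^{-q/s}u_j^q+\sum_{I_j}\|\delta\|^q\Big).$$
Sum over $j$ and use $\alpha^{q-q/s}\le1$. ∎

## Appendix C: Proof of Theorem 1

Apply Lemma 3 pathwise with $T=T_J$, take expectations, and combine with (9). If $C\alpha^{2q}\gamma\le1/2$, letting $J\to\infty$ gives
$$\mathbb E\sum_{t\ge0}\big(\|Y(t)\|^q+g(t)^q\big)\le C(1+\gamma)\big(B+\|Y(0)\|^q\big). \tag{14}$$
Since $q\le2$, this implies (1) almost surely.

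In the nonconvex class take $q=2$. In the convex class take $1<q<\min\{q_*,2\}$. In both cases the condition holds for small $\alpha$.

In the strongly convex class, take $1/3<q<\min\{q_*,1\}$ and $s\in(1,2)$ with $2q+q/s>1$. The condition becomes
$$\alpha^{2q+q/s-1}\kappa^{1-q/s}\le c, \tag{15}$$
which holds below a positive threshold depending on $\kappa$.

For the rate, let $\Sigma_j$ be the left-hand side of (14) restricted to $t\ge T_j$. Restarting at $T_j$ and using $\|\bar x-x^*\|\le\kappa g$ gives $\Sigma_j\le C'(\Sigma_j-\Sigma_{j+1})$, where $C'$ may depend on $\alpha$ and $\kappa$. Hence $\Sigma_j$ decays geometrically. The Borel–Cantelli lemma and $T_j/j\to rm$ finish the proof. ∎

## Appendix D: Proof of Theorem 2

Throughout, $q$ is chosen different from all $q_{\epsilon_i}$.

### A. The Nonconvex Case

Take $\max\{q_*,1\}<q<2$ and define
$$f'(x)=-\tfrac{q-1}2(1+|x|)^{-1/(q-1)},\qquad f_i(x)=f(x)+[v]_ix^2/16.$$
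Then $f$ is bounded and each $f_i$ is $5/8$-smooth. Lemmas 2 and 4 do not use the existence of a minimizer, and we supply one at the end.

Fix $M>0$, and let $J$ be the first index with $\omega(T_J)>M$. By (10), the process $\min\{V(Y(T_j)),KM^q\}$ has conditional drift at least $c\,\omega(T_j)^q$ for $j<J$. Since it is bounded above,
$$\mathbb E\sum_{j<J}\omega(T_j)^q<\infty. \tag{16}$$

The function $\Theta(x)=\int_0^x|f'|^{q-1}$ is a positive multiple of $\operatorname{sign}(x)\log(1+|x|)$, so it is a homeomorphism of $\mathbb R$. With $u=|\bar x(S)-\bar x(0)|$, estimate (7) gives
$$|\Theta(\bar x(S))-\Theta(\bar x(0))|\le u\,(g(0)+u)^{q-1}\le\alpha^{-2q}\Gamma\omega(0)^q.$$
By (16), the increments of $\Theta(\bar x(T_j))$ are almost surely summable on $\{J=\infty\}$. On that event $\bar x(T_j)$ has a finite limit. But (16) also gives $f'(\bar x(T_j))\to0$, and $f'$ has no zero.

Thus $J<\infty$ almost surely for every $M$. Since $g$ is bounded, (5) shows that $E(t)$ is unbounded.

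To meet Assumption 1, replace $f_i(x)$ by $f_i(x)-b(x,z)$ on $\mathbb R^2$. Here $b$ is a smooth bump with compact support in $\{z>1\}$, Hessian norm at most $1/4$, and height greater than $\sup f-\inf f$. The new average attains its minimum. Iterates started on $z=0$ stay there and are unchanged.

### B. A Drift Inequality for the Other Two Cases

Take $q_*<q<1$. Let $\phi:[0,\infty)\to\mathbb R$ be nondecreasing and $1/4$-Lipschitz, with $\phi(0)=0$. Set
$$f_i'(x)=\begin{cases}x,&x\le0,\\ \phi(x)+[v]_ix/8,&x\ge0,\end{cases}\qquad x_i(0)=1. \tag{17}$$
Each $f_i$ is $1$-smooth, and $f$ is convex with minimizer $0$. All constants below are independent of $\phi$.

*Step 1: disagreement pushes the average away from the minimizer.* We have $f_i'(x)\le x-\frac58x^+$. If $\bar x>0$, then
$$\sum_ix_i^+\ge\sum_i(x_i-\bar x)^+\ge\|E\|/2.$$
By induction, $\bar x(t)>0$ for all $t$, and
$$\bar x(t+1)\ge(1-\alpha)\bar x(t)+\frac{5\alpha}{16N}\|E(t)\|. \tag{18}$$
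In particular, Lemma 4 applies.

For $t\ge2$, combine $\omega(t)\le C\omega(t-2)$ with (5), (18), and $g\le\bar x$. This gives
$$\alpha\,\omega(t)\le C\bar x(t), \tag{19}$$
which is also immediate for $t\le1$. Hence
$$\Upsilon(t)=\alpha^qV(Y(t))/\bar x(t)^q$$
satisfies $|\Upsilon(t)|\le C_0$ for a constant $C_0$.

*Step 2: the loss over a block is small.* Write
$$a=\frac{\bar x(S)}{\bar x(0)},\qquad\theta=\frac{g(0)}{\bar x(0)},\qquad u=\frac{\|Y(0)\|}{\bar x(0)},\qquad\zeta=(\alpha u+\alpha^3\theta)^q.$$
By (19), $\zeta\le C$. By (3) and (18),
$$\log\frac{\bar x(t+1)}{\bar x(t)}\ge-2\alpha\min\Big\{1,\frac{g(t)+\|E(t)\|}{\bar x(t)}\Big\}.$$
Using $\bar x(t)\ge e^{-2\alpha S}\bar x(0)$ and (7), we obtain
$$\mathbb E(\log a)^-\le C\alpha\min\{1,\theta+u\}\le C\alpha(\theta+u^q). \tag{20}$$

*Step 3: growth of $V$ gives growth of $\log\bar x$.* Let $b=\min\{a^q\Upsilon(S),K\zeta\}$. Lemma 4 states that
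$$\mathbb Eb\ge\Upsilon(0)+c\zeta.$$
If $a\le1$, then $b-\Upsilon(S)\le(1-a^q)C_0$. If $a>1$, then $\Upsilon(S)\ge a^{-q}b$, so $b-\Upsilon(S)\le(1-a^{-q})K\zeta$. Therefore, for some constant $C_1$,
$$b-\Upsilon(S)\le C_1\min\{|\log a|,1\}.$$
Define $\Phi=\log\bar x+\Upsilon/C_1$ and
$$\Delta=\min\{\log a,1\}+\frac{\Upsilon(S)-\Upsilon(0)}{C_1}.$$
Then $\Delta\le\Phi(S)-\Phi(0)$ and $|\Delta|\le CS$. Moreover,
$$\Delta\ge\frac{b-\Upsilon(0)}{C_1}-2(\log a)^-.$$
Take expectations, and use (20) and $2\zeta\ge\alpha^qu^q+\alpha^{3q}\theta^q$. Since $q<1$, the term $c\alpha^qu^q$ absorbs $C\alpha u^q$ for small $\alpha$. We conclude that
$$\mathbb E\Delta\ge c\,\alpha^{3q}\theta^q-C\alpha\theta. \tag{21}$$

### C. The Convex Case

Take $\phi(x)=\min\{x,1\}^2/8$. Then $\theta\to0$ as $\bar x(0)\to0$. Since $q<1$, for each small $\alpha$ there is $x_\alpha>0$ such that $\mathbb E\Delta\ge0$ whenever $\bar x(0)\le x_\alpha$.

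Put $M=\log x_\alpha+1+C_0/C_1$. For such initial states, $\Phi(0)\le M$ and
$$\min\{\Phi(S),M\}\ge\Phi(0)+\Delta.$$
Start the process $\min\{\Phi(T_j),M\}$ at any index, and stop it when $\bar x(T_j)>x_\alpha$. It is a submartingale bounded above, so it has a finite limit almost surely.

A countable union over the starting index excludes $\Phi(T_j)\to-\infty$, and hence excludes $\bar x(t)\to0$. Since $\bar x(t)>0$, it also excludes $f'(\bar x(t))\to0$.

### D. The Strongly Convex Case

Take $\phi(x)=x/\kappa$ with $\kappa\ge4$, so that $\theta=1/\kappa$. The right-hand side of (21) is a positive constant whenever $\alpha$ is small and
$$\alpha^{3q-1}\kappa^{1-q}\ge C. \tag{22}$$
The increments $\Delta$ have uniformly bounded conditional second moments. The strong law for martingale differences gives $\liminf_j\Phi(T_j)/j>0$ almost surely. Since $\Upsilon$ is bounded and $T_j/j\to rm$, inequality (18) yields
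$$\liminf_{t\to\infty}\tfrac1t\log\bar x(t)>0.$$

If $q_*<1/3$, choose $q<1/3$ and $\kappa=4$. Then (22) holds for all small $\alpha$, and all slopes in (17) lie in $[1/8,1]$. ∎

## Appendix E: Proof of Theorem 3

For $1/3<q<q_*$ and $s>1$ close to $1$, condition (15) gives
$$\alpha_c(\kappa)\ge c\,\kappa^{-(1-q/s)/(2q+q/s-1)}.$$
For $q_*<q<1$ different from all $q_{\epsilon_i}$, condition (22) gives
$$\alpha_c(\kappa)\le C\kappa^{-(1-q)/(3q-1)}$$
for large $\kappa$. Here we use that the smallness requirement in (21) does not depend on $\kappa$.

Take logarithms, divide by $\log\kappa$, and let $\kappa\to\infty$. Then let $s\downarrow1$ and let $q$ tend to $q_*$ from each side. ∎

## Appendix F: Proof of Theorem 4

Put $\rho=1-\epsilon$, $\eta_k=\tau_k-m$, and $a=1+\rho-\beta\epsilon m$. In (6) with $w=0$, eliminate the first coordinate through $e_k=\rho(d_{k-1}-d_k)/(\beta\epsilon)$. This invertible change of variables gives
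$$d_{k+1}=(a-\beta\epsilon\eta_{k+1})d_k-\rho d_{k-1}. \tag{23}$$
By Lemma 1(i), $\Lambda_\epsilon(q)$ can be computed from any nonzero initial pair.

### A. The Second Moment

Take $(d_0,d_{-1})=(1,0)$, and let $h_k$ be the corresponding solution of (23) with $\eta=0$. Variation of constants and orthogonality of martingale differences give
$$\mathbb Ed_k^2=h_k^2+\beta^2\epsilon^2mF\sum_{l<k}h_{k-1-l}^2\,\mathbb Ed_l^2.$$
Thus, for $z>0$, the series $\sum_kz^k\mathbb Ed_k^2$ converges exactly when
$$\mathcal M(z):=\beta^2\epsilon^2mF\,z\sum_kh_k^2z^k<1.$$

If $\beta\epsilon m\ge2(2-\epsilon)$, then $h_k\not\to0$ and $\mathcal M(1)=\infty$. Otherwise $h_k$ decays exponentially, and the variance formula for a second-order autoregression gives
$$\sum_kh_k^2=\frac{1+\rho}{(1-\rho)\big((1+\rho)^2-a^2\big)},\qquad\mathcal M(1)=\frac{\beta F}{2-\beta m\epsilon/(2-\epsilon)}.$$

The radius of convergence of $\sum_kz^k\mathbb Ed_k^2$ is $e^{-\Lambda_\epsilon(2)}$. So $\Lambda_\epsilon(2)$ has the sign of
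$$\beta F+\frac{\beta m\epsilon}{2-\epsilon}-2.$$
This expression increases with $\epsilon$, which proves (i).

### B. Small Weights

For small $\epsilon$, define $\vartheta\in(0,\pi)$ by $2\cos\vartheta=a/\sqrt\rho$. Then $\vartheta^2=\beta m\epsilon+O(\epsilon^2)$. Set
$$\psi_k=\rho^{-k/2}d_k,\qquad z_k=e^{\mathrm i\vartheta}\psi_k-\psi_{k-1}.$$
Equation (23) becomes
$$z_{k+1}=e^{\mathrm i\vartheta}\big(z_k+u_{k+1}\operatorname{Im}z_k\big),\qquad u_k=-\frac{\beta\epsilon\eta_k}{\sqrt\rho\sin\vartheta}.$$
The variables $u_k$ are centered, with
$$\sigma^2:=\mathbb Eu_k^2=\beta F\epsilon+O(\epsilon^2),\qquad\mathbb E|u_k|^3=O(\epsilon^{3/2}).$$
By Assumption 3, the event $|u_k|>1/2$ contributes $O(\epsilon^2)$ to each expectation below.

For $z_0=e^{\mathrm i\varphi}$, Taylor's formula gives, uniformly in $\varphi$,
$$\mathbb E|z_1|^q=1+\sigma^2h(\varphi)+O(\epsilon^{3/2}),$$
where
$$h(\varphi)=\tfrac q2\sin^2\varphi+\tfrac{q(q-2)}2\sin^2\varphi\cos^2\varphi.$$
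The mean of $h$ is $\bar h=q(q+2)/16$. Let $b$ be a periodic antiderivative of $\bar h-h$. Since $u_1$ is centered,
$$\mathbb E\big[|z_1|^qb(\arg z_1)\big]=b(\varphi)+\vartheta\big(\bar h-h(\varphi)\big)+O(\epsilon).$$

Define
$$Q(z)=|z|^q\Big(1+\frac{\sigma^2}{\vartheta}\,b(\arg z)\Big).$$
Since $\sigma^2/\vartheta=O(\sqrt\epsilon)$, this function is comparable to $|z|^q$. The two expansions and homogeneity give, uniformly in $z_0\ne0$,
$$\mathbb EQ(z_1)=\big(1+\sigma^2\bar h+O(\epsilon^{3/2})\big)Q(z_0).$$
Iterating and restoring the factor $\rho^{k/2}$, we obtain
$$\Lambda_\epsilon(q)=\tfrac q2\log\rho+\sigma^2\bar h+O(\epsilon^{3/2}),$$
which is (12). ∎

## References

[1] J. Liu, Z. Wang, and Y. Wang, "Guaranteeing both consensus and optimality in decentralized nonconvex optimization with multiple local updates," arXiv:2511.05242.

[2] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning, Part I: Algorithm development," arXiv:1702.05122.

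[3] S. A. Alghunaim, "Local exact-diffusion for decentralized optimization and learning," arXiv:2302.00620.

[4] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," arXiv:2202.09357.

[5] L. Guo, S. A. Alghunaim, K. Yuan, L. Condat, and J. Cao, "Achieving linear speedup with ProxSkip in distributed stochastic optimization," arXiv:2310.07983.

[6] J. Liu, N. Bastianello, W. Xu, D. W. C. Ho, and K. H. Johansson, "Variance reduction for decentralized stochastic optimization with multiple local updates," arXiv:2610.41927.

[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[8] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

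[9] B. Derrida and H. J. Hilhorst, "Singular behaviour of certain infinite products of random 2×2 matrices," *J. Phys. A*, vol. 16, 1983.

[10] G. Genovese, G. Giacomin, and R. L. Greenblatt, "Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices," arXiv:1602.03633.

[11] C. Sadel and H. Schulz-Baldes, "Scaling diagram for the localization length at a band edge," arXiv:math-ph/0702051.

[12] H. Schomerus and M. Titov, "Statistics of finite-time Lyapunov exponents in a random time-dependent potential," arXiv:cond-mat/0204371.

[13] K. Savla, J. S. Shamma, and M. A. Dahleh, "Network effects on robustness of dynamic systems," arXiv:1909.06506.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
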